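\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lin}{\mathrm{lin}}

\title{The Least Cache Size for Rate $N-1$ in Multi-access Coded Caching: Exact for Two Files and Even Access Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the caches of a cyclic multi-access coded caching system with $N$ files, $K\geq N$ users and access degree $L\geq2$ can be if the worst-case rate is to be $N-1$. Chen, Liu and Kang showed that size $\frac{K-1}{KL}$ suffices when $L$ divides $K-1$. For two files, even $L$ and every $K\geq L+2$, we prove that the least size over all schemes is exactly $\frac{L+1}{L(L+2)}$, and we obtain the optimal trade-off at all rates between $1$ and $2$. For two files and odd $L$, the same size suffices, and it is optimal among linear schemes as $K\to\infty$. For $N$ files and $K\geq L+2N-2$, size $\frac{L+N-1}{L(L+2N-2)}$ suffices, which is within a factor $1+(N-1)^2/L^2$ of optimal. The general scheme approaches rate $N-1$ as the file size grows. For $(N,K,L)=(2,5,2)$ we give an optimal scheme with eight symbols per file.
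\end{abstract}

\section{Introduction}
Caches filled during quiet hours reduce the traffic that a server must send during busy ones. Maddah-Ali and Niesen \cite{MN} showed that coding can make this reduction much larger. In their model, a server with $N$ files broadcasts to $K$ users, each with a private cache of size $M$. When $N\leq K$ and $M$ is small, it pays to code across files in the caches as well as in the broadcast \cite{CFL,TC}.

Reference \cite{HKD} introduced the multi-access model, in which $K$ caches lie on a cycle and each user reads $L$ consecutive ones. References \cite{SPE,RK,Cheng} developed schemes with uncoded placement, and for $N\geq K$ reference \cite{Wan} recently found the best rate under uncoded placement to within a factor of two. Less is known for $N\leq K$. Here empty caches give rate $N$, and a basic question is how much memory it takes to save one file of transmission. Call this amount $M^*$. The cut-set bound \cite[Theorem 1]{NRlower} gives
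\begin{equation}\label{cut}
M^*\geq\frac{1}{\min(K,L+N-1)},
\end{equation}
and the refined bound \cite[Theorem 2]{NRlower} gives nothing more at rate $N-1$. The coded placement of \cite{NRcoded} meets \eqref{cut} when $K\leq L+N-1$. Chen, Liu and Kang \cite{CLK} proved that
\begin{equation}\label{clk}
M^*\leq\frac{K-1}{KL}\quad\text{if $L$ divides $K-1$},
\end{equation}
with equality when $L=K-1$. As $K$ grows, \eqref{clk} tends to $1/L$, which is the cost of simply storing one file with an MDS code.

In this paper, we study how far \eqref{clk} can be improved. We construct a scheme whose cache size does not grow with $K$. For two files its size is the expression in \eqref{clk} with $K$ replaced by $L+2$. We prove that no scheme does better when $L$ is even, and that for odd $L\geq3$ no linear scheme does better in the limit of many users. For any fixed $N$, the scheme determines the first two terms of $M^*$ as $L$ grows, uniformly in $K\geq L+2N-2$.

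\emph{Notations}: We write $[n]=\{1,\dots,n\}$, and $[x:y]$ for the set of integers from $x$ to $y$, which is empty if $x>y$. Users and caches are indexed by all integers, with period $K$, so intervals of indices are ordinary intervals of integers. For a set $J$, $Z_J$ denotes $(Z_j)_{j\in J}$.

\section{System Model}
Throughout, $2\leq N\leq K$ and $2\leq L<K$. The server holds independent uniform files $W_1,\dots,W_N$ of unit size. In the placement phase, cache $j$ receives a function $Z_j$ of the files, of size at most $M$. User $k$ reads the caches in the window $I_k=[k:k+L-1]$.

In the delivery phase, the demands $\mathbf d=(d(1),\dots,d(K))\in[N]^K$ are announced, and the server broadcasts a function $X_{\mathbf d}$ of the files, of size at most $R$. User $k$ must recover $W_{d(k)}$ from $X_{\mathbf d}$ and $Z_{I_k}$. The pair $(M,R)$ is achievable if this can be done for all $\mathbf d$ and $k$ with arbitrarily small error probability. The file length is unrestricted. Let $R^*(M)$ be the infimum of the achievable rates, and let
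\[
M^*=\inf\{M:R^*(M)\leq N-1\}.
\]
A scheme is \emph{linear} if the files are vectors over a finite field and all $Z_j$ and $X_{\mathbf d}$ are linear maps. Restricting to linear schemes defines $R^*_{\lin}(M)$ and $M^*_{\lin}\geq M^*$.

\section{Main Results and Discussions}
We state the achievability result first, followed by two converses and a comparison with earlier work.

\begin{Theo}\label{ach}
For every $a\in[N-1]$ with $L+2a\leq K$,
\[
M^*_{\lin}\leq M_a:=\frac{NL+a(a+1)}{NL(L+2a)}.
\]
In particular, $M^*\leq\frac{L+N-1}{L(L+2N-2)}$ if $K\geq L+2N-2$.
\end{Theo}

\begin{Theo}\label{conv}
If $N$ divides $L-2$ and $K\geq L+3N-4$, then
\begin{equation}\label{line}
R^*(M)\geq N-\frac{(L+N-2)(L+2N-2)}{L+2N-3}\,M.
\end{equation}
For $N=2$, even $L$ and $K\geq L+2$, this bound is attained:
\[
M^*=\frac{L+1}{L(L+2)},
\]
and $R^*(M)=2-M/M^*$ for $0\leq M\leq M^*$.
\end{Theo}

\begin{Theo}\label{linconv}
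Let $N=2$, $K\geq L+2$ and $b=\lfloor K/(L+1)\rfloor$. For $L$ of either parity,
\[
\frac{L+1}{L(L+2)}-\frac{4}{L\sqrt b}\leq M^*_{\lin}\leq\frac{L+1}{L(L+2)}.
\]
\end{Theo}

The proofs are in Sections IV--VI. Table \ref{cmp} compares the bounds. Its first four rows are the systems used as illustrations in \cite{CLK}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Lower bounds} & \multicolumn{2}{c|}{Upper bounds}\\
$(N,K,L)$ & \cite{NRlower} & Thm.~\ref{conv} & Thm.~\ref{ach} & \cite{CLK}\\
\hline
$(2,5,2)$ & $1/3$ & $\mathbf{3/8}$ & $\mathbf{3/8}$ & $2/5$\\
$(2,7,3)$ & $1/4$ & -- & $4/15$ & $2/7$\\
$(2,9,4)$ & $1/5$ & $\mathbf{5/24}$ & $\mathbf{5/24}$ & $2/9$\\
$(3,5,2)$ & $1/4$ & -- & $1/3$ & $2/5$\\
$(3,41,5)$ & $1/7$ & $4/27$ & $7/45$ & $8/41$\\
\hline
\end{tabular}
\caption{Bounds on $M^*$. Exact values are in bold.}
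\label{cmp}
\end{table}

\begin{Rem}
For $L\geq2$, the size in \eqref{clk} is optimal only in the case $L=K-1$ found in \cite{CLK}. In every other case covered by \eqref{clk} we have $K\geq2L+1>L+2$, and so $M_1\leq\frac{L+1}{L(L+2)}<\frac{K-1}{KL}$.
\end{Rem}

\begin{Rem}
For $K\geq L+2N-2$, Theorem \ref{ach} and \eqref{cut} give
\[
1\leq(L+N-1)M^*\leq1+\frac{(N-1)^2}{L(L+2N-2)}.
\]
Thus $M^*=\frac1L-\frac{N-1}{L^2}+O(L^{-3})$ for fixed $N$, uniformly in such $K$. Theorem \ref{ach} is weak when $N$ is much larger than $L$. There the scheme of \cite{TC}, with each user reading one cache, already gives size $O(1/N)$.
\end{Rem}

\begin{Rem}
The improvement has a cost. The scheme of \cite{CLK} uses $K$ subfiles and uncoded transmissions. Ours uses coded transmissions and files of length exponential in $K$, and it reaches rate $N-1$ as a limit. Example \ref{small} shows that short files suffice in at least one case.
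\end{Rem}

\section{Proof of Theorem \ref{ach}}
Put $F=L+2a\leq K$ and $D=NL+a(a+1)$. The files will be cut into blocks of $F$ symbols. Each block $w$ carries a \emph{label} $\omega=(\omega_1,\dots,\omega_K)$ of row vectors in $\F_q^F$, and cache $j$ depends on the block only through the symbol $\omega_jw$. The server matches $N$ blocks of the same file and sends their differences, which saves one block in $N$. The labels are matched so that a user who wants the file sees all $F$ dimensions of the remaining unknown block, while the other users see few. The difficulty is that the labels are fixed in advance, yet almost all blocks must be matched for every demand.

Caching generic combinations, and using the broadcast to reduce the interference in them, is the idea of \cite{TC}. Labels that look individually uniform but jointly align on unwanted files resemble queries in private information retrieval \cite{SJ}, which was linked to caching in \cite{Gholami}. Describing a cyclic sequence of vectors by the ranks of its intervals is familiar from positroids \cite{KLS}.

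\subsection{A random matching of labels}
Fix $\mathbf d$. For each integer $i$, list the files in order of first appearance in $d(i-1),d(i-2),\dots$, with the unrequested files last in increasing order. If $s$ files precede file $n$, put $\alpha_{n,i}=\min(s,a)$. Define $\beta_{n,i}$ in the same way from $d(i),d(i+1),\dots$. For $u\in[a]$, two facts are immediate.
\begin{itemize}
\item[(F1)] For each $i$, exactly $u$ files have $\alpha_{n,i}<u$, and exactly $u$ files have $\beta_{n,i}<u$.
\item[(F2)] If $d(k)=n$, then $\alpha_{n,k+u}<u$ and $\beta_{n,k+1-u}<u$.
\end{itemize}
Define the intervals
\begin{align*}
J_{n,i}&=[i-\alpha_{n,i}:i+L-2+\beta_{n,i}],\\
E_j&=[j-L+2-a:j+a].
\end{align*}
Then $|J_{n,i}|\leq F-1=|E_j|$, and $j\in J_{n,i}$ implies $i\in E_j$.

Consider the following experiment, in which all vectors are extended with period $K$. First draw independent uniform column vectors $t_{n,i}\in\F_q^F$ for $n\in[N]$ and $i\in[K]$. Let $G_{n,j}$ be the space of row vectors that annihilate every $t_{n,i}$ with $j\in J_{n,i}$. Then, for $n,s\in[N]$ and $j\in[K]$, draw $g^s_{n,j}$ independently and uniformly from $G_{n,j}$. This gives $N$ labels $g^s_n=(g^s_{n,j})_{j\in[K]}$ for each file $n$. Write
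\[
r_n(J)=\dim\operatorname{span}\{g^s_{n,j}:j\in J,\ s\in[N]\}.
\]
Call an outcome \emph{good} if it has the following properties.
\begin{itemize}
\item[(G1)] For all $n$ and $s$, any $F$ consecutive vectors $t_{n,i}$ are linearly independent, and so are any $F$ consecutive vectors $g^s_{n,j}$.
\item[(G2)] For all $k$, we have $r_{d(k)}(I_k)=F$ and $\sum_nr_n(I_k)=D$. Moreover, $\sum_nr_n(J)\geq|J|D/L$ for all $J\subseteq I_k$.
\end{itemize}

\begin{Lem}\label{good}
The probability of a good outcome tends to $1$ as $q\to\infty$.
\end{Lem}

\emph{Proof}: Since $F\leq K$, the vectors $t_{n,i}$ satisfy (G1) with probability tending to $1$. Condition on such vectors. Suppose that a lower bound on the rank of a family of vectors $g^s_{n,j}$ holds for one choice of these vectors in the spaces $G_{n,j}$. Then some minor is a nonzero polynomial of degree at most $F$ on these spaces, so the bound holds with probability at least $1-F/q$ by the Schwartz--Zippel lemma. The number of bounds we need does not depend on $q$. It is therefore enough to exhibit one choice for each.

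Fix $n$ and drop it from the subscripts. Let $h_j\neq0$ be a row vector that annihilates $t_i$ for all $i\in E_j$. Then $h_j\in G_j$. Also $h_jt_{j+a+1}\neq0$, whereas $h_{j'}t_{j+a+1}=0$ for $j<j'<j+F$. Hence any $F$ consecutive vectors $h_j$ are independent, and the choice $g^s_j=h_j$ settles (G1).

Now let $\emptyset\neq J\subseteq I_k$, with least element $j_0$ and greatest element $j_1$. Put $j_2=j_1-L+2\leq j_0+1$, and
\begin{align*}
C&=E_{j_0}\cap E_{j_1}=[j_2-a:j_0+a],\\
C_0&=\{j_0+u:u\in[a],\ \alpha_{j_0+u}<u\},\\
C_1&=\{j_2-u:u\in[a],\ \beta_{j_2-u}<u\}.
\end{align*}
The sets $C_0$ and $C_1$ are disjoint subsets of $C$. If $e\in\{0,1\}$ and $i\in C_e$, then $j_e\notin J_i$. So $G_{j_e}$ contains a vector $f_i$ with $f_it_i=1$ and $f_it_{i'}=0$ for all other $i'\in E_{j_e}$. Every $h_j$ with $j\in J$ annihilates all $t_i$ with $i\in C$. Evaluating a linear relation at these $t_i$ shows that the vectors $f_i$, $i\in C_0\cup C_1$, and $h_j$, $j\in J$, are jointly independent.

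If $|J|\geq2$, choose $g^1_j=h_j$ for $j\in J$, and place the vectors $f_i$, $i\in C_e$, among $g^2_{j_e},\dots,g^N_{j_e}$. There is room because $|C_e|\leq a\leq N-1$. This gives
\begin{equation}\label{rank}
r_n(J)\geq|J|+|C_0|+|C_1|.
\end{equation}
If $|J|=1$, use only $C_0$ to get $r_n(J)\geq1+|C_0|$. By (F1), each of $|C_0|$ and $|C_1|$ sums over $n$ to $a(a+1)/2$. So $\sum_nr_n(J)$ is at least $N|J|+a(a+1)$ in the first case and at least $N+a(a+1)/2$ in the second. Both are at least $|J|D/L$, since $|J|\leq L$ and $L\geq2$.

Finally, let $J=I_k$, so that $j_2=k+1$ and $|C|=2a$. Every $i\in C\setminus(C_0\cup C_1)$ has $I_k\subseteq J_i$, so $t_i$ is annihilated by all $g^s_j$ with $j\in I_k$. Thus $r_n(I_k)\leq F-2a+|C_0|+|C_1|$, and \eqref{rank} is an equality. Its sum over $n$ is $D$. For $n=d(k)$, (F2) gives $|C_0|=|C_1|=a$, so $r_n(I_k)=F$. \hfill$\blacksquare$

The next lemma says that, whatever the demand, good outcomes use no label more often than the uniform distribution does.

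\begin{Lem}\label{unif}
For all $n$, $s$ and every label $\omega$,
\[
\Pr(\text{the outcome is good and }g^s_n=\omega)\leq q^{-KF}.
\]
\end{Lem}

\emph{Proof}: We may assume that any $F$ consecutive entries of $\omega$ are independent, since otherwise the probability is zero. Let $c_j$ be the number of integers $i$ with $j\in J_{n,i}$. By periodicity,
\[
c:=\sum_{j\in[K]}c_j=\sum_{i\in[K]}|J_{n,i}|.
\]
If $g^s_n=\omega$, then $t_{n,i}$ is annihilated by the $|J_{n,i}|$ independent vectors $\omega_j$, $j\in J_{n,i}$. This leaves $q^{KF-c}$ possible tuples $(t_{n,i})_{i\in[K]}$, each of probability $q^{-KF}$. If such a tuple satisfies (G1), then $\dim G_{n,j}=F-c_j$, so it produces $g^s_n=\omega$ with probability $q^{c-KF}$. The product of these three numbers is $q^{-KF}$. \hfill$\blacksquare$

\subsection{The scheme}
Fix $q$. Let $B$ be a positive multiple of $Lq^{KF}$ such that $B\Pr(o)$ is an integer for every demand and every outcome $o$ of its experiment. File symbols lie in an extension $\F_Q$ of $\F_q$ with $Q>KN^KBD$.

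\begin{itemize}
\item \textbf{Placement Phase}: Split each file $W_n$ into subfiles $W_{n,1},\dots,W_{n,N}$, each consisting of $B$ blocks in $\F_Q^F$. In every subfile, give each of the $q^{KF}$ labels to exactly $Bq^{-KF}$ blocks. For cache $j$, form the symbol $\omega_jw$ for every block $w$ of every file, where $\omega$ is the label of $w$. The cache stores $m=BD/L$ linear combinations of these symbols, with coefficients chosen below. Its size is $m/(NBF)=M_a$.

\item \textbf{Delivery Phase}: For each good outcome $o$ of the experiment for $\mathbf d$, form $B\Pr(o)$ \emph{groups}. A group contains, for every $n$ and $s$, one block $w^s_n$ of $W_{n,s}$ with label $g^s_n$. By Lemma \ref{unif}, at most $Bq^{-KF}$ blocks of any label are needed from any subfile, so the groups can be chosen disjoint. Their number is $B'=B\Pr(\text{good})$.

For each group, the server sends $w^s_n-w^1_n$ for all $n\in[N]$ and $s\in[2:N]$. It also sends every block that is in no group. Of the $N^2B$ blocks in the library, $NB'$ are saved. The rate is therefore $N-\Pr(\text{good})$.
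\end{itemize}

After the broadcast, the only unknowns are the blocks $w^1_n$ of the groups. Up to known terms, the symbols formed for cache $j$ are the linear forms $g^s_{n,j}w^1_n$. Let $S_j$ be their span. Different groups and different files involve disjoint unknowns. So (G2) gives
\begin{equation}\label{hall}
\dim\sum_{j\in J}S_j\geq\frac{|J|}{L}B'D\qquad(J\subseteq I_k),
\end{equation}
with equality for $J=I_k$. Since $r_{d(k)}(I_k)=F$, the space $\sum_{j\in I_k}S_j$ contains every unknown symbol of $W_{d(k)}$. User $k$ can thus decode if its $Lm$ cached combinations span this space.

By the defect form of Rado's theorem \cite[Sec.~11.2]{Oxley}, the largest dimension that can be spanned by $m$ vectors from each $S_j$, $j\in I_k$, is
\[
\min_{J\subseteq I_k}\Big\{\dim\sum_{j\in J}S_j+m(L-|J|)\Big\}.
\]
By \eqref{hall} and $m\geq B'D/L$, this is $B'D$. Hence, for each pair $(\mathbf d,k)$, decoding succeeds whenever a certain minor is nonzero, and this minor is a nonzero polynomial of degree at most $BD$ in the placement coefficients. The product of these $KN^K$ polynomials has degree less than $Q$. So one choice of coefficients serves all demands and all users.

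By Lemma \ref{good}, the worst-case rate tends to $N-1$ as $q\to\infty$. Therefore $R^*_{\lin}(M_a)\leq N-1$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{conv}}
We write the proof for error-free decoding. In general, each of the finitely many uses of decodability adds a Fano term that vanishes with the error probability.

Write $L'=L+N-2=\tau N$, where $\tau$ is a positive integer. Take the demand with $d(k)\equiv k\pmod N$ for $k\in[K]$. Put $X=X_{\mathbf d}$ and $y=H(W_{[N]}|X)\geq N-R$. Fix a file $n$, and define
\[
f(J)=H(W_n\mid X,W_{[N]\setminus\{n\}},Z_J).
\]
This is a constant minus $H(Z_J|X,W_{[N]\setminus\{n\}})$, so $f$ is supermodular.

Let $k_0\in[N]$ satisfy $k_0\equiv n+1\pmod N$. For $s\in[0:\tau]$, put
\[
k_s=k_0+sN,\qquad \hat I_s=[k_s:k_s+L'-1].
\]
The set $\hat I_s$ is the union of the windows of users $k_s,\dots,k_s+N-2$. These indices are at most $L+3N-4\leq K$, so these users request all files other than $W_n$. Hence
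\begin{equation}\label{each}
f(\hat I_s)=H(W_{[N]}\mid X,Z_{\hat I_s})\geq y-L'M.
\end{equation}

Let $A_s=[k_s:k_\tau-1]$, so that $A_0=\hat I_0$ and $A_\tau=\emptyset$. For $s<\tau$ we have $A_s\cap\hat I_{s+1}=A_{s+1}$. The union $A_s\cup\hat I_{s+1}$ contains the window of user $k_{s+1}-1$, who requests $W_n$, so $f$ vanishes on it. Supermodularity gives
\[
f(A_{s+1})\geq f(A_s)+f(\hat I_{s+1}).
\]
Summing over $s$ and using \eqref{each}, we obtain
\[
(\tau+1)(y-L'M)\leq H(W_n\mid X,W_{[N]\setminus\{n\}}).
\]
By the chain rule, the right sides sum over $n$ to at most $y$. Thus $(L'+N)(y-L'M)\leq y$, that is, $y\leq\frac{L'(L'+N)}{L'+N-1}M$. This proves \eqref{line}.

For $N=2$, the line \eqref{line} passes through $(0,2)$ and $(M_1,1)$. Theorem \ref{ach} and memory sharing attain it between these points. \hfill$\blacksquare$

\section{Proof of Theorem \ref{linconv}}
The upper bound is Theorem \ref{ach} with $a=1$. For the lower bound, take a linear scheme with cache size $M$ and rate $R\leq2$, and divide all dimensions by the file length. By adding transmissions, we may assume that every $X_{\mathbf d}$ has rank exactly $R$. Write the space of file pairs as $Y_1\oplus Y_2$, where $Y_n$ consists of the pairs in which only $W_n$ may be nonzero. Decodability requires
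\begin{equation}\label{dec}
\ker X_{\mathbf d}\cap\ker Z_{I_k}\subseteq Y_{3-d(k)},
\end{equation}
since otherwise the error probability is at least $1/2$. The left side has dimension at least $\gamma:=2-R-LM$.

Choose $b$ disjoint segments of $L+1$ consecutive users. Within each segment let the demands alternate, with one of the two \emph{phases} chosen uniformly and independently. Fix the other demands arbitrarily. For one of the two files, say $W_1$, the random space $V=\ker X_{\mathbf d}\cap Y_1$ has mean dimension at most $1-R/2$. Put $P_k=\ker Z_{I_k}\cap Y_1$. By \eqref{dec},
\begin{equation}\label{VP}
\begin{aligned}
V\cap P_k&=\{0\}&&\text{if }d(k)=1,\\
\dim(V\cap P_k)&\geq\gamma&&\text{if }d(k)=2.
\end{aligned}
\end{equation}
We split $Y_1$ into layers according to how much of each lies in $V$ on average, in the manner of a Harder--Narasimhan filtration \cite{HN}. The phase of a typical segment will have little effect on these layers.

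\emph{Step 1: The layers.} Fix a segment and the phases of all earlier segments. Let $\E$ denote the resulting conditional expectation, and let $\E_e$ also condition on this segment having phase $e\in\{0,1\}$. Put $m=\lfloor\sqrt b\rfloor$ and $\lambda_s=s/m$ for $s\in[0:m]$. For subspaces $U\subseteq Y_1$, define
\[
\phi_s(U)=\E\dim(V\cap U)-\lambda_s\dim U,
\]
and define $\phi_{s,e}$ in the same way with $\E_e$. Each of these functions satisfies
\begin{equation}\label{super}
\phi(U)+\phi(U')\leq\phi(U\cap U')+\phi(U+U').
\end{equation}
Let $U_s$ maximize $\phi_s$. We may take $U_0=Y_1$ and $U_m=\{0\}$. By \eqref{super},
\begin{multline*}
\phi_s(U_s\cap U_{s-1})+\phi_{s-1}(U_s+U_{s-1})\\
\geq\phi_s(U_s)+\phi_{s-1}(U_{s-1})+\tfrac1m\dim\frac{U_s}{U_s\cap U_{s-1}}.
\end{multline*}
Maximality then forces $U_s\subseteq U_{s-1}$. Put
\[
\varepsilon_s=\max\phi_{s,0}+\max\phi_{s,1}-2\max\phi_s.
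\]
Since $2\phi_s=\phi_{s,0}+\phi_{s,1}$, we have $0\leq\max\phi_{s,e}-\phi_{s,e}(U_s)\leq\varepsilon_s$ for both phases $e$.

\emph{Step 2: Two inequalities.} For a user $k$ of the segment, let $e(k)$ be the phase in which $d(k)=2$. Let $p_s$ and $\gamma_s$ be the averages, over the $L+1$ users of the segment, of
\[
\dim(P_k\cap U_s)\quad\text{and}\quad\E_{e(k)}\dim(V\cap P_k\cap U_s),
\]
respectively. Let $u_s=\dim U_s$, and write $\Delta x_s=x_{s-1}-x_s$ for any sequence $x$. Applying \eqref{super} to $P_k\cap U_{s-1}$ and $U_s$ gives
\[
\phi_{s,e(k)}(P_k\cap U_{s-1})\leq\phi_{s,e(k)}(P_k\cap U_s)+\varepsilon_s.
\]
Averaging over $k$, we get
\begin{equation}\label{one}
\Delta\gamma_s\leq\lambda_s\Delta p_s+\varepsilon_s\qquad(s\in[m]).
\end{equation}

The second inequality is
\begin{equation}\label{two}
z_s:=p_s+L\gamma_s\leq u_s.
\end{equation}
To prove it, choose for each user $i$ of the segment a realization $V_i$ of $V$ in phase $e(i)$ for which $T_i=V_i\cap P_i\cap U_s$ has at least its mean dimension. By \eqref{VP}, $T_i\cap P_{i'}=\{0\}$ for each neighbor $i'$ of $i$ in the segment.

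Fix a user $k$ of the segment. We claim that the sum of $P_k\cap U_s$ and the spaces $T_i$, $i\neq k$, is direct. Suppose that $\sum_iv_i=0$ is a nontrivial relation, with $v_k\in P_k\cap U_s$ and $v_i\in T_i$ for $i\neq k$. At least two terms are nonzero, so the last or the first nonzero term has an index $i\neq k$. Suppose it is the last. Cache $i-1$ lies in the window of every earlier user of the segment, so $Z_{i-1}$ annihilates all the other terms, and hence also $v_i$. Then $v_i\in T_i\cap P_{i-1}=\{0\}$, a contradiction. If it is the first, use cache $i+L$ and $P_{i+1}$ instead. This proves the claim. The direct sum lies in $U_s$, and averaging its dimension over $k$ gives \eqref{two}.

\emph{Step 3: Summation.} Let $\psi(x)=x/(1+Lx)$. On $[0,1]$ this function is increasing, concave and $1$-Lipschitz. Adding $L\lambda_s\Delta\gamma_s$ to both sides of \eqref{one} and dividing by $1+L\lambda_s$ gives
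\[
\Delta\gamma_s\leq\psi(\lambda_s)\Delta z_s+\varepsilon_s.
\]
Since $z_m=u_m=0$, summation by parts and \eqref{two} yield
\begin{align*}
\sum_{s=1}^m\psi(\lambda_s)\Delta z_s&=\sum_{s=1}^m\big(\psi(\lambda_s)-\psi(\lambda_{s-1})\big)z_{s-1}\\
&\leq\sum_{s=1}^m\psi(\lambda_s)\Delta u_s.
\end{align*}
The numbers $\Delta u_s$ are nonnegative and sum to $1$. Summing the inequalities $\phi_{s-1}(U_s)\leq\phi_{s-1}(U_{s-1})$ gives $\sum_s\lambda_{s-1}\Delta u_s\leq\E\dim V$. Also $\gamma\leq\gamma_0=\sum_s\Delta\gamma_s$ by \eqref{VP}. By Jensen's inequality,
\begin{equation}\label{seg}
\gamma\leq\psi(\E\dim V)+\frac1m+\sum_{s=1}^m\varepsilon_s.
\end{equation}

Let $\Phi_{s,\ell}\in[0,1]$ be the mean of $\max\phi_s$ when $\E$ conditions on the first $\ell$ phases. For segment $\ell$, the mean of $\varepsilon_s$ is $2(\Phi_{s,\ell}-\Phi_{s,\ell-1})$. These means sum over $\ell\in[b]$ to at most $2$. Average \eqref{seg} over the earlier phases and over the segments, and use Jensen's inequality again:
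\[
2-R-LM\leq\psi\Big(1-\frac R2\Big)+\frac1m+\frac{2m}{b}.
\]
The last two terms total at most $4/\sqrt b$. If $R^*_{\lin}(M)\leq1$, we may let $R\to1$. Since $\psi(1/2)=1/(L+2)$, the lower bound follows. \hfill$\blacksquare$

\section{Examples}
The first example is a short optimal code that does not rely on Section IV. The second shows how the general scheme saves memory.

\begin{ex}\label{small}\normalfont
Let $(N,K,L)=(2,5,2)$. View file $W_n$, of eight symbols over $\F_5$, as five polynomials $w_{n,1},\dots,w_{n,5}$ of degree at most one whose sum is zero. Cache $j$ stores the polynomial $w_{1,j}+w_{2,j}$ and the value $w_{1,j}(j)$, which together also give $w_{2,j}(j)$. Thus $M=3/8$.

If all users request the same file, the server sends it. Otherwise it sends four symbols of each file, so $R=1$. These symbols depend on the set $S$ of users who request that file, as shown in Table \ref{tx}. There the index $n$ is omitted, and $w'$ is the coefficient of $x$ in $w(x)$. The remaining sets $S$ follow from the symmetry $(j,x)\mapsto(j+1,x+1)$. In every row, the transmissions have two properties.
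\begin{itemize}
\item[(i)] A user $k\notin S$ can find $w_k$ and $w_{k+1}$ from the values $w_k(k)$ and $w_{k+1}(k+1)$.
\item[(ii)] A user $k\in S$ can find the whole file from $w_k$ and $w_{k+1}$.
\end{itemize}
Each user applies (i) to the file it does not want, subtracts the result from the cached sums, and then applies (ii).

For instance, let $\mathbf d=(1,2,1,2,2)$. For $W_1$ we have $S=\{1,3\}$, and the transmissions reveal $w_{1,1}+2w_{1,5}$. So user $5$ learns $w_{1,5}$ at both $x=5$ and $x=1$. It obtains $w_{1,5}$ and $w_{1,1}$, and then $w_{2,5}$ and $w_{2,1}$. For $W_2$ we have $S=\{2,4,5\}$. The transmissions and the zero sum now give $w_{2,2}$ and $w_{2,3}\pm w_{2,4}$, which completes the file.
\end{ex}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|}
\hline
$S$ & Transmissions\\
\hline
$\{1\}$ & $w_3(4),\ w_5(4),\ w_4',\ w_2'+w_3'$\\
$\{1,2\}$ & $w_4',\ w_5',\ w_3'-w_4(0),\ w_1'-w_5(0)$\\
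$\{1,3\}$ & $w_2+w_3,\ w_4-w_5$\\
$\{3,4,5\}$ & $w_1-w_2,\ w_2-w_3$\\
$\{2,4,5\}$ & $w_1-w_2,\ w_3-w_4$\\
$\{2,3,4,5\}$ & $w_1-w_2,\ w_1-w_4$\\
\hline
\end{tabular}
\caption{Delivery of one file for $(N,K,L)=(2,5,2)$}
\label{tx}
\end{table}

\begin{ex}\normalfont
Let $N=2$, $L=4$ and $K\geq6$, so that $a=1$ and $F=6$. A group contains two blocks of each file, and the server sends their difference. If user $k$ does not request $W_n$, then $I_k\subseteq J_{n,k}\cap J_{n,k+1}$. On this window both labels annihilate $t_{n,k}$ and $t_{n,k+1}$, so the unwanted file occupies only four dimensions, while the wanted file occupies all six. Four caches must therefore supply $D=10$ equations for every $12$ symbols of a file. This gives $M=10/48=5/24$, which is optimal by Theorem \ref{conv}.
\end{ex}

\section{Conclusions}
For two files and $K\geq L+2$, the least cache size for rate one is $\frac{L+1}{L(L+2)}$ when $L$ is even. For odd $L\geq3$, this value is the many-user limit for linear schemes. For fixed $N$ and $K\geq L+2N-2$, the least cache size for rate $N-1$ is within a factor $1+O(L^{-2})$ of the cut-set bound. We have not determined its exact value for $N\geq3$, nor for two files and odd $L$ when $K$ is finite or nonlinear schemes are allowed.

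\end{document}
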